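# Connectivity Makes Label-Noise Training an Exact Rank Minimizer in Matrix Factorization Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Bai, Zhao and Zhang observed that overparameterized matrix factorization, trained from a small initialization, finds a completion of lowest rank when the observed entries are connected. Their minimum rank theorem assumes that training reaches the global optimum at every rank. We prove this property, and with it rank minimization, for the standard diffusion model of gradient descent with label noise. Fix any connected pattern, any observed values and a sufficiently small noise level, and train until the loss reaches a given tolerance. As the initialization vanishes, the output has the smallest rank compatible with that tolerance, with probability tending to one. No incoherence, restricted isometry, genericity or regularizer is needed. For square matrices we exclude one exactly balanced allocation of the noise. The conclusion fails on every pattern with two or more observed components. It follows that almost every low-rank matrix is recovered as soon as the observations determine it.

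## 1 Introduction

An overparameterized model can fit its training data in many ways, and the training algorithm decides which fit is returned. Matrix factorization, $W=AB$ with no constraint on the rank, is a basic setting for studying this choice. Gunasekar et al. (2017) conjectured that small initialization selects the smallest nuclear norm. Later work pointed to the rank instead (Arora et al., 2019; Razin and Cohen, 2020; Li et al., 2021). Proofs of exact rank minimization, however, have needed restrictive hypotheses on the data.

Bai, Zhao and Zhang (2024) proposed a much weaker condition. In their experiments, training finds the lowest rank whenever the bipartite graph of observed entries is connected. They explain this by a passage through invariant manifolds of increasing rank. Their theorem assumes that the trajectory attains the optimum of each manifold, and they leave open why connectivity should bring this about. Each of these optima solves a nonconvex problem that is NP-hard in general (Peeters, 1996).

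We show that their picture is exact once the labels carry a small amount of fresh noise during training. Our contributions are the following.

(i) **Traversal of the invariant manifolds.** With connected observations, the trajectory comes within any tolerance of the best rank-$k$ loss while its $(k+1)$-st singular value is still polynomially small in the initialization scale $\alpha$. This takes time $O(\log(1/\alpha))$ in probability (Sec. 6.1).

(ii) **Rank minimization for all data.** The output therefore has minimum rank. This holds for matrix completion and for general linear measurements. In particular, $r(d_1+d_2-r)$ suitable entries suffice to recover almost every $d_1\times d_2$ matrix of rank $r$, which is its number of degrees of freedom (Sec. 6.2).

(iii) **Necessity of connectivity.** With two or more observed components, training misses the minimum rank even for rank-one data (Sec. 5.2).

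The noise level can be arbitrarily small, but it is fixed before $\alpha\to0$. We make no claim about noiseless gradient flow or about efficiency in the dimension.

## 2 Related works

**Norm minimization and rank minimization.** Low-rank recovery from small initialization is known under restricted isometry (Li et al., 2018; Jin et al., 2023) and for random samples of incoherent matrices (Ma and Fattahi, 2024). For the latter problem, Riemannian methods reach nearly optimal sample size (Cai et al., 2026). For general data, Li et al. (2021) relate gradient flow, under assumptions on its trajectory, to a greedy heuristic with no guarantee of minimum rank. Zhang et al. (2023) call the number of degrees of freedom the *optimistic sample size* and attain it experimentally.

**Stochastic dynamics.** Near the set of interpolants, label noise favors flat minima (Blanc et al., 2020; Damian et al., 2021; Li et al., 2022). It can also give recovery in matrix sensing from large initialization (arXiv:2612.13581). Noise can make linear networks rank deficient (Varre et al., 2024) and can trap them near simpler invariant sets (Chen et al., 2023). The closest result we know is that of Wang and Jacot (2023). For deep linear networks with weight decay, they show that SGD jumps irreversibly to lower ranks, and it eventually underestimates the rank. In our setting the rank rises, there is no weight decay, and the first fit has the correct rank.

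**Products of random matrices.** Entropy arguments for the growth of matrix products go back to Furstenberg (1963). Gorodetski and Kleptsyn (2022) treat non-stationary products. Atnip et al. (2023) and Bednarski et al. (2025) prove gaps between singular values for independently perturbed products. The last paper uses entropy on circles of intermediate subspaces, as does our Appendix A.4. Our factors depend on the product itself and are unbounded. We also borrow the averaged Lyapunov functions of stochastic persistence (Benaïm, 2018) and the subtraction of an Ornstein–Uhlenbeck process from the iterates (Damian et al., 2021).

## 3 Preliminaries

**Matrix completion problem.** Let $d_1,d_2\ge2$, $d=\min(d_1,d_2)$ and $n=d_1+d_2$. The data are linearly independent matrices $X_1,\dots,X_m\in\mathbb R^{d_1\times d_2}$ and arbitrary labels $y\in\mathbb R^m$. Write $\pi(W)=(\langle X_e,W\rangle)_{e\le m}$. In matrix completion each $X_e$ selects one entry. We use $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $s_1\ge s_2\ge\cdots$ for singular values.

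**Matrix factorization model.** Let $A\in\mathbb R^{d_1\times d}$ and $B\in\mathbb R^{d\times d_2}$, so that $AB$ can be any matrix. Put
$$U=\begin{bmatrix}A\\B^\top\end{bmatrix},\qquad W(U)=AB,\qquad S_e=\begin{bmatrix}0&X_e\\X_e^\top&0\end{bmatrix},\qquad S(v)=\sum_ev_eS_e .$$
The predictions $f(U)=\pi(AB)$ satisfy $f_e(U)=\frac12\langle U,S_eU\rangle$. The residual is $R(U)=y-f(U)$.

**Loss function and training.** The loss is $L=\frac12|R|^2$, viewed as a function of $U$ or of $W$. Its gradient is $\nabla L(U)=-S(R(U))U$. Training follows the Itô equation
$$dU_t=-\nabla L(U_t)\,dt+\sigma\sum_e\nabla f_e(U_t)\,d\beta_{e,t}=S\big(R(U_t)\,dt+\sigma\,d\beta_t\big)U_t. \tag{1}$$
Here $\sigma\in(0,1]$, and the $\beta_e$ are independent Brownian motions of variance $c_e^2t$, with fixed $c_e\in(0,1]$. The usual choice is $c_e=1$. This is the diffusion model of gradient descent with step size $\eta$ and fresh label noise of variance $c_e^2\sigma^2/\eta$. Solutions exist for all time (Lemma A.2).

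Write $W_t=W(U_t)$. For a tolerance $\varepsilon>0$, define
$$\tau=\inf\{t:L(W_t)\le\varepsilon\},\qquad L_k=\inf_{\operatorname{rank}W\le k}L(W),\qquad r_\varepsilon=\min\{\operatorname{rank}W:L(W)<\varepsilon\}.$$
If $r_\varepsilon$ is $0$ or $d$, there is nothing to minimize. We therefore assume $1\le r_\varepsilon<d$ and write $r=r_\varepsilon$.

## 4 Connectivity determines the reach of the noise

**Definition 1 (Observation Graph).** The observation graph of a completion problem has one vertex for each row and each column, and one edge for each observed entry.

Rows and columns with no observation are deleted beforehand. Let $\Sigma=\operatorname{diag}(I_{d_1},-I_{d_2})$. Every $S_e$ belongs to the Lie algebra $\mathfrak{so}(d_1,d_2)=\{X:X^\top\Sigma+\Sigma X=0\}$. This gives a notion of connectivity for arbitrary measurements.

**Definition 2 (Connectivity).** The measurements are *connected* if $S_1,\dots,S_m$ generate $\mathfrak{so}(d_1,d_2)$ as a Lie algebra.

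**Proposition 1 (Equivalence for Matrix Completion)** (proof in Appendix A.1). *A completion problem is connected if and only if its observation graph is connected.*

## 5 Training dynamics with and without connectivity

### 5.1 Connected case

Equation (1) multiplies $U$ on the left by an invertible matrix. Hence each set $\Omega_k=\{U:\operatorname{rank}U\le k\}$ is invariant. It is the union of the invariant manifolds of Bai et al. of level at most $k$. With connected measurements, a good fit is accessible from every point of sufficient rank, including the local minima of $L$ on $\Omega_r$.

**Proposition 2 (Reachability)** (proof in Appendix A.1). *Let the measurements be connected, and let $\mathcal C$ be a compact set of matrices of rank at least $r$. Then $\inf_{U_0\in\mathcal C}\mathbb P_{U_0}(\tau\le1)>0$.*

This does not yet give rank minimization. A random initialization has full rank, so several singular values could become large together. Alternatively, the trajectory could collapse onto a manifold of insufficient rank, or escape to infinity. Section 6 excludes all three possibilities.

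### 5.2 Disconnected case

Different components evolve independently, and nothing aligns the directions that they choose.

**Theorem 1 (Failure without Connectivity)** (proof in Appendix A.1). *Suppose that the observation graph is disconnected. Let $y=\pi(M)$, where $M$ has rank one and no zero entry, and let $\varepsilon<\min M_{ij}^2/8$, so that $r_\varepsilon=1$. Initialize with independent $\mathcal N(0,\alpha^2)$ entries. Then*
$$\lim_{\delta\to0}\ \sup_{\alpha>0}\ \mathbb P\big(\tau<\infty,\ s_1(W_\tau)s_2(W_\tau)\le\delta\big)=0.$$

Thus no limit law of the output gives positive mass to the matrices of rank one.

## 6 Theoretical analysis of training dynamics and implicit regularization

### 6.1 Traversal of the invariant manifolds

Throughout Section 6, the measurements are connected and the following assumption holds.

**Assumption 1 (Unbalanced Noise).** The matrix $\Delta=\sum_ec_e^2S_e^2$ is not a multiple of the identity.

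**Remark.** The two diagonal blocks of $\Delta$ have equal trace, so the assumption always holds when $d_1\ne d_2$. In matrix completion, $\Delta$ is the diagonal matrix of weighted degrees. With $c_e=1$, only regular graphs are excluded, and changing a single $c_e$ covers those as well.

**Theorem 2 (No Premature Growth of the Rank)** (proof in Appendix A.4). *For every $\sigma\in(0,1]$ there are $p,\gamma,C>0$ such that every initialization with $|U_0|\le1$ satisfies*
$$\mathbb E\sup_{t\le\tau}s_{r+1}(U_t)^p\le C|U_0|^\gamma .$$

*Proof sketch.* While $s_r$ is small, the residual hardly depends on the $r$-th and $(r+1)$-st singular directions. These directions are then driven by a matrix product over which they have almost no influence, and $\log(s_r/s_{r+1})$ has positive drift. When $s_r$ is not small, Proposition 2 gives a fixed chance of stopping. In both cases a small power of $s_{r+1}/s_r$, set to zero after $\tau$, contracts in expectation.

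**Theorem 3 (Escape from Insufficient Ranks)** (proof in Appendix A.5). *There is $\sigma_0>0$, depending only on $(X_e,y_e,c_e)_e$, with the following property. If $\sigma\le\sigma_0$ and $\operatorname{rank}U^\circ\ge r$, then training from $\alpha U^\circ$ stops almost surely. Moreover, $\tau/\log(1/\alpha)$ is bounded in probability as $\alpha\to0$.*

*Proof sketch.* For small noise, the averaged residual is almost constant on most long time windows. If the effective rank is below $r$, this residual is bounded away from zero. The largest of the small singular values then grows exponentially.

### 6.2 Implicit regularization

**Theorem 4 (Minimum Rank)** (proof in Appendix A.6). *Let $\sigma\le\sigma_0$, let $U^\circ$ be any matrix of full column rank, and train from $\alpha U^\circ$. Then $\tau<\infty$ almost surely, and there are $\gamma,C>0$ such that for small $\alpha$,*
$$\mathbb P\Big(\sup_{t\le\tau}\operatorname{dist}\big(W_t,\{W:\operatorname{rank}W\le r_\varepsilon\}\big)\le\alpha^\gamma\Big)\ge1-C\alpha^\gamma .$$
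*If $\varepsilon$ is not one of the finitely many values $L_k$, then also $s_{r_\varepsilon}(W_\tau)\ge c$, with $c>0$ independent of $\alpha$.*

Taking $\varepsilon$ just above $L_k$ shows that the trajectory nearly attains the global optimum of $\Omega_k$ before it leaves $\Omega_k$. Up to an arbitrary tolerance, this is the property that Bai et al. assume. Taking $\varepsilon$ near zero gives the following consequence.

**Corollary 1 (Recovery Whenever the Data Permit)** (proof in Appendix A.6). *Let $1\le k<d$. For Lebesgue almost every $(A^*,B^*)\in\mathbb R^{d_1\times k}\times\mathbb R^{k\times d_2}$, the following hold with $M=A^*B^*$ and $y=\pi(M)$.*

*(i) For all small $\varepsilon$, $r_\varepsilon=\min\{\operatorname{rank}W:\pi(W)=y\}$.*

*(ii) If $M$ is the only solution of $\pi(W)=y$ of rank at most $k$, then in the setting of Theorem 4,*
$$\lim_{\varepsilon\to0}\ \limsup_{\alpha\to0}\ \mathbb P(|W_\tau-M|>\delta)=0\qquad\text{for every }\delta>0.$$

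For example, observe the first $k$ rows and the first $k$ columns. This pattern is connected and not regular, and it determines $M$ whenever the leading $k\times k$ block is invertible. It has exactly $k(d_1+d_2-k)$ entries, so the optimistic sample size is attained.

The selected solution can be far from the nuclear norm minimizer. For the matrix $\left[\begin{smallmatrix}1&2\\20&\star\end{smallmatrix}\right]$ of Bai et al., nuclear norm minimization gives $\star=1$. Theorem 4 gives $\star\to40$ as $\alpha\to0$ and then $\varepsilon\to0$.

## 7 Conclusion and future work

For label-noise training from vanishing initialization, connectivity is the condition under which the implicit bias is exactly the rank. It lets the noise explore each invariant manifold. It also separates consecutive singular values, which leaves enough time for that exploration.

The result has three limitations. It concerns the diffusion (1) rather than discrete iterates. It describes the trajectory only up to the time at which the tolerance is first met. Finally, the constants are not effective, and in view of NP-hardness we expect some instances to need an extremely small $\alpha$. It would be useful to identify the data for which a moderate initialization suffices, and to decide whether minibatch noise alone has the same effect.

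## A Proofs of Theoretical Results

Positive constants $c,C$ depend only on $(X_e,y_e,c_e)_e$ and may change from line to line. Subscripts indicate further dependence.

Let $G_t$ solve $dG_t=S(R(U_t)dt+\sigma d\beta_t)G_t$ with $G_0=I$. Then $U_t=G_tU_0$. Put
$$G_{s,t}=G_tG_s^{-1},\qquad N(U)=1+|U|^2,\qquad \ell(G)=\log(|G|^2+|G^{-1}|^2),\qquad \Gamma_j=\log(s_j/s_{j+1}).$$
Left multiplication by $G$ changes each $\log s_j$ and each $\Gamma_j$ by at most $\ell(G)$.

Let $J(U)$ be the Jacobian of $f$. It is linear in $U$, and
$$J(U)^\top v=S(v)U,\qquad J(U)U=2f(U),\qquad f(U+X)=f(U)+J(U)X+f(X).$$

### A.1 Connectivity

*Proof of Proposition 1.* Let $E_{ab}$ be the matrix units. The matrices $T_{ab}=E_{ab}-\Sigma_{aa}\Sigma_{bb}E_{ba}$, $a\ne b$, span $\mathfrak{so}(d_1,d_2)$. An edge $e=ab$ has $S_e=T_{ab}$. For distinct $a,b,c$, multiplication gives $[T_{ab},T_{bc}]=T_{ac}$. Brackets along paths in a connected graph therefore produce every $T_{ab}$. If the graph is disconnected, all the $S_e$ preserve the coordinate subspace of one component, and so do their brackets. ∎

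The standard representation of $\mathfrak{so}(d_1,d_2)$ is absolutely irreducible. For connected measurements the $S_e$ thus have no common kernel, and $\Delta\succ0$.

**Lemma A.1 (Density of the Driftless Flow).** *Assume connectivity and Assumption 1. Let $dG^0_t=\sigma S(d\beta_t)G^0_t$ with $G^0_0=I$. If $O\in\mathbb R^{n\times j}$ has orthonormal columns, $j<n$ and $h\le1$, then $G^0_hO$ has a density bounded by $C(\sigma^2h)^{-C}$.*

*Proof.* We use the following result of Kusuoka and Stroock (1985, Section 3). Consider a Stratonovich equation with smooth coefficients whose derivatives of positive order are bounded. Suppose that, at each point of a compact set, the diffusion fields and their iterated brackets with the diffusion and drift fields span the space. Then for starting points in that set and $t\le1$, the transition density exists and is at most $Ct^{-C}$.

By scaling time, take $\sigma=1$. The process $G^0_tO$ has diffusion fields $X\mapsto c_eS_eX$ and Stratonovich drift $X\mapsto-\Delta X/2$. Write $\mathfrak{sl}_n=\mathfrak{so}(d_1,d_2)\oplus\mathfrak p$, where $\mathfrak p$ consists of the traceless $X$ with $X^\top\Sigma=\Sigma X$. This is the module of traceless symmetric tensors, which is irreducible for $n\ge3$.

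Each $[\Delta,S_e]$ lies in $\mathfrak p$. At least one is nonzero, since otherwise Schur's lemma would make $\Delta$ scalar. The brackets therefore span $\mathfrak{sl}_n$. Finally, $\mathfrak{sl}_nO=\mathbb R^{n\times j}$ because $j<n$. ∎

*Proof of Proposition 2.* Fix $U_0$ of rank $k\ge r$. Right multiplication by an orthogonal matrix commutes with (1) and preserves $W$. We may therefore assume that only the first $k$ columns of $U_0$ are nonzero and that $U_0^\top\Sigma U_0$ is diagonal.

Choose $W^*$ of rank $r$ with $L(W^*)<\varepsilon$. Write $W^*=\sum_{i\le k}w_ip_iq_i^\top$, with $w_i\ge0$ and orthonormal families $(p_i)$ and $(q_i)$. For $\delta>0$, let $U'$ have columns $(a_ip_i;\,b_iq_i)$ for $i\le k$ and zero columns otherwise, where
$$a_ib_i=w_i+\delta,\qquad a_i^2-b_i^2=(U_0^\top\Sigma U_0)_{ii}.$$
The first $k$ columns of $U_0$ and of $U'$ are independent families with the same $\Sigma$-Gram matrix. Witt's extension theorem gives $g\in O(d_1,d_2)$ with $gU_0=U'$.

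Since $r<d$, there are reflections $O_1,O_2$ with $O_1W^*=W^*=W^*O_2$. Multiplying $g$ on the left by $\operatorname{diag}(O_1,I)$ and $\operatorname{diag}(I,O_2)$ as needed puts it in the identity component. This keeps $|W(gU_0)-W^*|\le\delta\sqrt d$. Hence $L(gU_0)<\varepsilon$ for small $\delta$.

By connectivity, $g$ is a finite product of matrices $e^{tS_e}$. Each factor is approximated by the control system $\dot U=S(R(U)+v_t)U-\sigma^2\Delta U/2$, using a large constant control for a short time. By the support theorem (Stroock and Varadhan, 1972), applied after cutting off the coefficients far from the path, the diffusion stays near any such controlled path with positive probability.

Thus $\mathbb P_{U_0}(\inf_{t\le1}L(U_t)<\varepsilon)>0$. This probability is lower semicontinuous in $U_0$, so it is bounded below on $\mathcal C$. ∎

*Proof of Theorem 1.* Take observed entries $(i,j)$ and $(i',j')$ in different components. Multiply the rows of $U$ belonging to the first component on the right by $O\in SO(d)$. This operation commutes with (1), and it preserves $\tau$ and the initial law. We may therefore apply it to $U_\tau$, with an independent Haar distributed $O$, without changing the law.

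Let $a_i$ and $b_j$ denote the rows of $A$ and $B^\top$ at time $\tau$. The minor on rows $i,i'$ and columns $j,j'$ becomes
$$\varphi(O)=W_{ij}W_{i'j'}-\langle a_iO,b_{j'}\rangle\langle a_{i'},b_jO\rangle .$$
Some $O$ makes $a_iO$ orthogonal to $b_{j'}$. Since $L\le\varepsilon$, it follows that $\sup|\varphi|\ge|M_{ij}M_{i'j'}|/4$.

The polynomial functions of degree at most two on $SO(d)$ with supremum norm one form a compact set. Each has a null zero set, because $SO(d)$ is connected. By compactness, the Haar measure of $\{|\varphi|\le\delta\}$ tends to zero with $\delta$, uniformly in $U_\tau$. Every $2\times2$ minor is at most $s_1s_2$ in absolute value, which completes the proof. ∎

From now on, connectivity and Assumption 1 are in force.

### A.2 Confinement and Moment Bounds

**Lemma A.2 (Lyapunov Function).** *There are a smooth function $V$ with $N/2\le V\le N$ and constants $c_0,C_0,\theta_0>0$, independent of $\sigma$, with the following property. Put $\Phi=c_0(|R|^2+\sigma^2N)-C_0$. Then, for $0<\theta\le\theta_0$, both*
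$$V(U_t)+\int_0^t\Phi(U_s)\,ds\qquad\text{and}\qquad\exp\Big(\theta V(U_t)+\theta\int_0^t\Phi(U_s)\,ds\Big)$$
*are supermartingales.*

*Proof.* Let $\partial_e$ be the derivative in the direction $S_eU$, and let $\nabla_e^2$ be the Hessian evaluated twice on that direction. The generator is $\mathcal L=\sum_eR_e\partial_e+\frac{\sigma^2}2\sum_ec_e^2\nabla_e^2$. Put
$$K=JJ^\top,\qquad \delta=\frac{\lambda_{\min}(\Delta)}{4m},\qquad P=(K+\delta NI)^{-1},\qquad Q=f^\top Pf,\qquad x=\frac{|f|^2}{N^2}.$$
Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,x_0/2]$ and to $0$ on $[x_0,\infty)$, with $|\chi'|\le4/x_0$. Define
$$V=N-2\chi(x)Q .$$
Since $f=JU/2$, we have $0\le Q\le|U|^2/4$. This gives the bounds on $V$.

The quantities $f$, $K$, $N$ and their derivatives $\partial_e$, $\nabla_e^2$ are $O(N)$. Hence $P$ and its derivatives are $O(1/N)$. Also $\partial_eN=4f_e$, and $\partial_ef$ is the $e$-th column of $K$. Therefore
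$$\partial_eV=4f_e-4\chi(KPf)_e-2\chi f^\top(\partial_eP)f+2|\chi'|Q\Big(\frac{2(Kf)_e}{N^2}-\frac{8|f|^2f_e}{N^3}\Big).$$
We have $I-\chi KP\succeq\delta NP\succeq cI$ and $f^\top Kf\ge0$. On the support of $\chi$, $|f|\le\sqrt{x_0}N$. Consequently
$$\sum_ef_e\partial_eV\ge(4c-C\sqrt{x_0}-Cx_0)|f|^2,$$
with constants independent of $x_0$. Fix $x_0$ so that the right side is at least $c|f|^2$. The formula also gives $|\partial_eV|\le C|f|$.

Where $x<x_0/2$, use $KPK\succeq K-\delta NI$ to get
$$\nabla_e^2V=2K_{ee}-4(KPK)_{ee}+O(|f|)\le-2K_{ee}+4\delta N+C|f|.$$
Since $\sum_ec_e^2K_{ee}=\langle U,\Delta U\rangle$, the choice of $\delta$ gives $\sum_ec_e^2\nabla_e^2V\le-cN+C(1+|f|)$. Where $x\ge x_0/2$, we have $N\le C|f|$ and $\nabla_e^2V=O(N)$, so the same bound holds.

Using $R=y-f$, we conclude that
$$\mathcal LV\le C-c|f|^2-c\sigma^2N .$$
In particular there is no explosion. The martingale part of $V(U_t)$ has quadratic variation rate at most $C|f|^2$. For small $\theta$, its contribution to the exponential is absorbed by $-c|f|^2$. Both processes are thus local supermartingales that are bounded below on bounded time intervals. ∎

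Put $\mathcal I_t=\int_0^t(1+|R(U_s)|^2)ds$. The lemma and the bound $\mathcal LV\le C-c\sigma^2V$ give
$$\mathbb E\int_0^t(|R|^2+\sigma^2N)\,ds\le C(N(U_0)+t),\qquad \mathbb EN(U_t)\le C\big(N(U_0)+\min(t,\sigma^{-2})\big), \tag{2}$$
$$\mathbb Ee^{c_0\theta\mathcal I_t}\le e^{\theta(N(U_0)+Ct)}\qquad(\theta\le\theta_0). \tag{3}$$

By Itô's formula, $\ell(G_t)$ has drift $O(1+|R|)$ and bounded quadratic variation rate. The maximal inequalities for martingales and exponential martingales, with Cauchy–Schwarz, give the following bounds. For $T\ge1$, $0<p\le1$ and any stopping time $\vartheta$,
$$\mathbb E\ell(G_\vartheta)\le C(1+\mathbb E\mathcal I_\vartheta),\qquad \mathbb E\sup_{t\le T}\ell(G_t)^2\le CT\,\mathbb E\mathcal I_T, \tag{4}$$
$$\mathbb E\sup_{t\le\vartheta}e^{p\ell(G_t)}\le C\Big(\mathbb Ee^{Cp\int_0^\vartheta(1+|R|)dt}\Big)^{1/2}. \tag{5}$$

### A.3 Dynamics of the Small Singular Values

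For a subspace $\mathcal E\subset\mathbb R^n$ and an invertible $G$, let $\widehat G:\mathbb R^n/\mathcal E\to\mathbb R^n/G\mathcal E$ be the induced map. Quotients carry the norm of the orthogonal complement. Write $\operatorname{vol}(G|F)$ for the factor by which $G$ expands volume on a subspace $F$. Its maximum over $i$-dimensional $F$ is $\|\wedge^iG\|=s_1(G)\cdots s_i(G)$.

**Lemma A.3 (Truncation).** *Let $U$ have rank greater than $k$. Let $\bar U$ be its singular value decomposition truncated at rank $k$. Let $\mathcal E$ be the column space of $\bar U$, and let $\widehat U=U-\bar U$, viewed modulo $\mathcal E$.*

*(i) If $k=0$ or $e^{\ell(G)}s_{k+1}(U)\le s_k(U)$, then $\frac12s_i(\widehat G\widehat U)\le s_{k+i}(GU)\le2s_i(\widehat G\widehat U)$ for all $i\ge1$.*

*(ii) If an event $\mathcal A$ depends only on $(G_t)_{t\le T}$ and implies $\sup_{t\le T}\ell(G_t)<a$, then*
$$|\mathbb P_U(\mathcal A)-\mathbb P_{\bar U}(\mathcal A)|\le C\sigma^{-1}\sqrt T\,e^as_{k+1}(U)^2 .$$

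*Proof.* (i) The case $k=0$ is trivial. Otherwise write $U=[U_1,U_2]$ in a basis of right singular vectors, with $k$ columns in $U_1$. Decompose $GU_2=GU_1Y+Z$, where the columns of $Z$ are orthogonal to $G\mathcal E$. The hypothesis gives $\|Y\|\le1$ and $\|Z\|\le s_k(GU_1)$. Thus $s_{k+i}([GU_1,Z])=s_i(Z)=s_i(\widehat G\widehat U)$. Moreover
$$GU=[GU_1,Z]\begin{bmatrix}I&Y\\0&I\end{bmatrix},$$
and the last factor and its inverse have norm at most $2$.

(ii) Since $\bar U(U-\bar U)^\top=0$, we have $f(GU)-f(G\bar U)=f(G(U-\bar U))$. Until $\ell(G_t)$ reaches $a$, the residuals in the two equations for $G$ therefore differ by at most $Ce^as_{k+1}(U)^2$. Apply Girsanov's theorem and Pinsker's inequality to the stopped processes. ∎

Let $\mathcal N$ denote the standard Gaussian law on a space of matrices, and let $\mathrm{KL}$ denote relative entropy.

**Lemma A.4 (Entropy of One Step).** *There is $h_0\in(0,\frac12]$ with the following property. If $h\le h(U_0):=h_0\sigma^2/N(U_0)^2$ and $O$ is as in Lemma A.1, then*
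$$\mathbb E|G_h|^2\le C,\qquad \mathrm{KL}\big(\operatorname{law}(G_hO)\,\|\,\mathcal N\big)\le C\log(1/h).$$

*Proof.* We have $\int_0^h|R|\,dt\le\sqrt h(1+\mathcal I_h)$ and $\sqrt hN(U_0)\le1$. The first bound follows from (5), and from (3) with $\theta=C\sqrt h$.

Next, $\mathcal LN=4R\cdot f+\sigma^2\langle U,\Delta U\rangle\le CN$, and hence $\mathcal LN^2\le CN^2$. This gives $\mathbb E\int_0^h|R|^2dt\le ChN(U_0)^2\le C\sigma^2$. By Girsanov's theorem, the law of $G_hO$ has relative entropy at most $C$ with respect to the law of $G_h^0O$. Changing the reference measure to $\mathcal N$ adds at most $\log(C(\sigma^2h)^{-C})+C+\frac12\mathbb E|G_h|^2$, by Lemma A.1. Finally, $h\le\sigma^2$. ∎

**Lemma A.5 (No Exceptional Directions).** *Let $\mathcal E$ contain the columns of $U_0$. Let $F\subset\mathbb R^n/\mathcal E$ have dimension $i$, with $\dim\mathcal E+i<n$. Then for all $T\ge1$,*
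$$\mathbb E\log\frac{\|\wedge^i\widehat G_T\|}{\operatorname{vol}(\widehat G_T|F)}\le C\log\frac{2N(U_0)}\sigma .$$

*Proof.* Let $h=h(U_0)$ and $G'=G_{h,T}$. Choose orthonormal columns $O=[O_0,O_1]$, where $O_0$ spans $\mathcal E$ and $O_1$ represents $F$. Given the past at time $h$, the law of $G'$ depends only on $U_h$, which is a function of $G_hO_0$.

Define a reference law for $(G_hO,G')$ by drawing $G_hO$ from $\mathcal N$ and then drawing $G'$ from the same conditional law. By Lemma A.4, the true law has relative entropy at most $C\log(1/h)$ with respect to it.

Let $\widehat G'$ be the map induced by $G'$ on $\mathbb R^n/G_h\mathcal E$. Let $\Xi$ be the $i\times i$ matrix of coordinates of $G_hO_1$ along the top $i$ right singular vectors of $\widehat G'$. Then
$$\operatorname{vol}(\widehat G_T|F)\ge\|\wedge^i\widehat G'\|\,|\det\Xi|,\qquad \|\wedge^i\widehat G_T\|\le\|\wedge^i\widehat G'\|\,\|G_h\|^i .$$
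Under the reference law, $G_hO_1$ is independent of $(G_hO_0,G')$, so $\Xi$ is standard Gaussian. Then $|\det\Xi|$ is a product of independent chi variables, and $|\det\Xi|^{-1/2}$ is integrable.

Apply the inequality $\mathbb E_\mu\varphi\le\mathrm{KL}(\mu\|\nu)+\log\mathbb E_\nu e^\varphi$ with $\varphi=-\frac12\log|\det\Xi|$. Together with $\mathbb E|G_h|^2\le C$, this proves the claim. ∎

### A.4 Separation of Consecutive Singular Values

Let $\mathsf G$ be the group of real $2\times2$ matrices of determinant $\pm1$. We represent points of the projective line by unit vectors.

**Lemma A.6 (Growth in Dimension Two).** *Let $\mu_*$ be an absolutely continuous probability measure on $\mathsf G$, and let $a>0$. There is $c_a>0$ with the following property. Let $b_1,\dots,b_j$ be independent, with laws $\mu_i$ and $\mathbb E\log\|b_i\|<\infty$. Let $x$ be an independent uniform direction. Then*
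$$\mathbb E\log|b_j\cdots b_1x|^2\ge c_a\,\#\{i:\mathrm{KL}(\mu_i\|\mu_*)\le a\}.$$

*Proof.* Let $x_i$ be the direction of $b_i\cdots b_1x$, and let $\nu_i$ be its law. Let $D_i\ge0$ be the entropy of $\nu_i$ relative to the uniform law. Let $\mathsf I(\mu,\nu)$ be the mutual information between $b$ and the direction $bx$ when $(b,x)\sim\mu\otimes\nu$.

The projective action of $b$ has Jacobian $|bx|^{-2}$ at $x$. A change of variables gives
$$D_{i-1}+\mathbb E\log|b_ix_{i-1}|^2=\mathbb E\,\mathrm{KL}(b_i\nu_{i-1}\|\text{uniform})=D_i+\mathsf I(\mu_i,\nu_{i-1}).$$
All terms are finite by induction. Since $D_0=0$, summing gives $\mathbb E\log|b_j\cdots b_1x|^2\ge\sum_i\mathsf I(\mu_i,\nu_{i-1})$.

The function $\mathsf I$ is weakly lower semicontinuous, and the pairs $(\mu,\nu)$ with $\mathrm{KL}(\mu\|\mu_*)\le a$ form a weakly compact set. It remains to show that $\mathsf I>0$ on this set. If $\mathsf I(\mu,\nu)=0$, then $b\nu$ is the same measure for all $b$ in a set of positive Haar measure. By Steinhaus's theorem, the stabilizer of $\nu$ then contains $SL_2(\mathbb R)$. No probability measure on the projective line is invariant under that group. ∎

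Fix $\sigma$. Choose a ball $\mathcal K$ centered at zero and containing $\{|U|\le1\}$, so large that $\Phi\ge c_0(1+|R|^2)$ outside it.

**Lemma A.7 (Growth of the Gap).** *There is $h>0$, depending on $\sigma$, with the following property. Let $U_0\in\mathcal K$ have its columns in a subspace $\mathcal E$ of dimension $k<r$, and put $l=r-k$. Let $\widehat U$ be any matrix of rank greater than $l$ with columns in $\mathbb R^n/\mathcal E$. Then for every $T\in h\mathbb N$ with $T\ge1$,*
$$\mathbb E_{U_0}\Gamma_l(\widehat G_T\widehat U)\ge\Gamma_l(\widehat U)+c_\sigma T-C_\sigma .$$

*Proof.* By (2), we can choose $h$ with $\mathbb P(h\le h(U_t))\ge\frac12$ for all $t$ and all $U_0\in\mathcal K$. Fix subspaces $\mathcal E\subset F^-\subset F^+$, where $\dim F^\pm=r\pm1$. Note that $r+1<n$. Define
$$\xi_i=\big(G_{ih}|_{F^-},\ G_{ih}F^+\big).$$
The first entry is a linear map, and it determines $U_{ih}$. The second is only a subspace. Choose an orthonormal basis of the plane $G_{ih}F^+/G_{ih}F^-$ as a measurable function of $\xi_i$. In these bases, the increment $g_i=G_{(i-1)h,ih}$ induces a $2\times2$ matrix. Rescale it by a positive number to obtain $b_i\in\mathsf G$.

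Given the past, the law of $(\xi_i,b_i)$ depends only on $\xi_{i-1}$. Therefore, conditionally on the whole sequence $(\xi_i)$, the $b_i$ are independent. Their laws $\mu_i$ depend only on $(\xi_{i-1},\xi_i)$.

Let $O$ consist of an orthonormal basis of $G_{(i-1)h}F^-$ followed by the chosen basis of the plane. Given $\xi_{i-1}$, the pair $(\xi_i,b_i)$ is a function of $g_iO$. If $g_iO$ had law $\mathcal N$, rotation invariance would make $b_i$ independent of $\xi_i$, with a fixed absolutely continuous law $\mu_*$. Lemma A.4 and the chain rule for relative entropy now give
$$\mathbb E[\mathrm{KL}(\mu_i\|\mu_*)\mid\xi_{i-1}]\le C\log(1/h)\qquad\text{when }h\le h(U_{(i-1)h}).$$
Thus $\mathrm{KL}(\mu_i\|\mu_*)\le2C\log(1/h)$ with probability at least $\frac14$.

Apply Lemma A.6 conditionally on $(\xi_i)$. It follows that some fixed direction $x$ has $\mathbb E\log|b_{T/h}\cdots b_1x|^2\ge c_\sigma T$. Let $F$ be the corresponding subspace between $F^-$ and $F^+$. Taking all three subspaces modulo $\mathcal E$,
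$$|b_{T/h}\cdots b_1x|^2=\frac{\operatorname{vol}(\widehat G_T|F)^2}{\operatorname{vol}(\widehat G_T|F^-)\operatorname{vol}(\widehat G_T|F^+)} .$$
Put $a_i=\mathbb E\log\|\wedge^i\widehat G_T\|$. Lemma A.5 yields $2a_l-a_{l-1}-a_{l+1}\ge c_\sigma T-C_\sigma$.

Finally, $\Gamma_l=2\log\|\wedge^l\cdot\|-\log\|\wedge^{l-1}\cdot\|-\log\|\wedge^{l+1}\cdot\|$. Evaluate this at $\widehat G_T\widehat U$. Bound the last two terms by submultiplicativity. Bound the first by Lemma A.5, applied to the top $l$-dimensional left singular space of $\widehat U$. The expected increase of $\Gamma_l$ is then at least $2a_l-a_{l-1}-a_{l+1}-C_\sigma$. ∎

*Proof of Theorem 2.* The rank of $U_t$ is constant, so we may assume that it exceeds $r$. For $T$ as in Lemma A.7, put
$$\vartheta=\inf\{t\ge T:U_t\in\mathcal K\},\qquad \ell^*=\sup_{t\le\vartheta}\ell(G_t).$$
For $U_0\in\mathcal K$, optional stopping in Lemma A.2 gives
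$$c_0\mathbb E(\mathcal I_\vartheta-\mathcal I_T)\le\mathbb EV(U_T)\le C_\sigma,\qquad \mathbb Ee^{c_0\theta_0\mathcal I_\vartheta}\le C_{\sigma,T}.$$
By (4) and (5), there is $p_0>0$ with
$$\mathbb E\ell(G_{T,\vartheta})\le C_\sigma,\qquad \mathbb Ee^{p_0\ell^*}\le C_{\sigma,T}. \tag{6}$$
The first bound does not depend on $T$. Let $D=\Gamma_r(U_\vartheta)-\Gamma_r(U_0)$, so that $|D|\le\ell^*$.

*Step 1: small $s_r$.* Suppose that $s_r(U_0)\le\delta<1$. Let $k\ge0$ be the least index with $s_{k+1}(U_0)\le\delta^{(k+1)/r}$. Then $k<r$ and $s_{k+1}\le\delta^{1/r}$. If $k\ge1$, also $s_{k+1}\le\delta^{1/r}s_k$. Truncate $U_0$ at rank $k$ to obtain $\bar U\in\mathcal K$.

Consider $\Gamma_r(G_TU_0)-\Gamma_r(U_0)$ as a function of $G_T$. It is bounded by $\ell(G_T)$. By (2) and (4), $\sup_{t\le T}\ell(G_t)$ is bounded in $L^2$, uniformly over starting points in $\mathcal K$. Lemma A.3(ii) therefore shows that the expectations of this function under $\mathbb P_{U_0}$ and $\mathbb P_{\bar U}$ differ by $o(1)$ as $\delta\to0$, uniformly in $U_0$.

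On the event $e^{\ell(G_T)}\le\delta^{-1/r}$, Lemma A.3(i) bounds the function below by $\Gamma_l(\widehat G_T\widehat U)-\Gamma_l(\widehat U)-\log4$. The complementary event contributes $o(1)$. Lemma A.7 and (6) give
$$\mathbb ED\ge c_\sigma T-C_\sigma-o(1).$$
Fix $T$ large, and then $\delta$ small, so that $\mathbb ED\ge1$. By (6) and Taylor's formula, $\mathbb Ee^{-pD}\le1-p+C_{\sigma,T}p^2$ for $p\le p_0/2$.

*Step 2: large $s_r$.* Suppose that $U_0\in\mathcal K$ and $s_r(U_0)\ge\delta$. Proposition 2 gives $\mathbb P(\tau\le1)\ge q>0$, uniformly in such $U_0$. By (6),
$$\mathbb E[e^{-pD};\tau>\vartheta]\le1-q+C_{\sigma,T}\,p .$$

*Step 3: iteration.* Fix $p$ small enough that both bounds are at most some $\kappa<1$. Let $\vartheta_0=0$ and $\vartheta_{i+1}=\inf\{t\ge\vartheta_i+T:U_t\in\mathcal K\}$. The strong Markov property and (6) give, for some $C_1=C_{\sigma,T}>1$,
$$\mathbb E\big[e^{-p\Gamma_r(U_{\vartheta_i})};\tau>\vartheta_i\big]\le\kappa^i,\qquad \mathbb E|U_{\vartheta_i}|^p\le C_1^i|U_0|^p .$$
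On $\mathcal K$ we have $s_{r+1}\le\min(C_\sigma e^{-\Gamma_r},|U|)$. Within each interval $[\vartheta_i,\vartheta_{i+1}]$, the growth of $s_{r+1}$ is controlled by (6). Hence, for every $a\in(0,1)$,
$$\mathbb E\sup_{t\le\tau}s_{r+1}(U_t)^p\le C_{\sigma,T}\sum_{i\ge0}\min\big(\kappa^i,C_1^i|U_0|^p\big)\le C_{\sigma,T}|U_0|^{ap}\sum_{i\ge0}(\kappa^{1-a}C_1^a)^i .$$
The series converges for small $a$. ∎

### A.5 Escape from Insufficient Ranks

In this subsection $\sigma\to0$, and all estimates are uniform over initial points of rank at least $r$. Put $\Lambda=\log(1/\sigma)$ and $H=\sigma^{-0.05}$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$. An event is *likely* if its probability is $1-o(1)$.

Define
$$t_*=t_*(U_0)=\sigma^{-1}\big(N(U_0)+\log^+(1/s_r(U_0))\big).$$
Let $\bar{\mathbb P}$ be the law of the process with its time origin moved to an independent uniform time in $[0,t_*]$. Under $\bar{\mathbb P}$ the process still solves (1), with a random initial value. By (2),
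$$\bar{\mathbb E}\big(|R(U_t)|^2+\sigma^2N(U_t)\big)\le C\qquad(0\le t\le\sigma^{-1}). \tag{7}$$
A further independent time shift of at most $H$ changes $\bar{\mathbb P}$ by $o(1)$ in total variation.

**Lemma A.8 (Almost Constant Averaged Residual).** *Let $1\le T\le\Lambda^{4d}$. Under $\bar{\mathbb P}$, the following is likely. There is $Z^*$ with $|Z^*-U_0|=o(1)$ such that $\bar S=S(R(Z^*))$ and $\lambda=\|\bar S\|$ satisfy*
$$\|G_{s,t}-e^{(t-s)\bar S}\|\le o(1)\,e^{\lambda(t-s)}\qquad(0\le s\le t\le2T).$$

*Proof.* By the remark on time shifts, it suffices to prove this on the window $\mathcal W=[u,u+2T]$, where $u$ is independent and uniform on $[0,H]$.

*Step 1: the fast fluctuations.* Put $h=\sigma^{0.5}$, $z=\sigma^{0.7}$, $t_-=h\lfloor t/h\rfloor$ and $\bar J=J(U_{t_-})$. Define
$$d\zeta=-\bar J^\top\bar J\zeta\,dt+\sigma\bar J^\top d\beta,\qquad\zeta_0=0,\qquad Z=U-\zeta .$$
On each grid interval, $\zeta_t=e^{-(t-t_-)\bar J^\top\bar J}\zeta_{t_-}+\zeta'_t$. Given the past at time $t_-$, each coordinate of $\zeta'$ in an eigenbasis of $\bar J^\top\bar J$ is a centered Ornstein–Uhlenbeck process. Its variance is at most $\sigma^2/2$, and its rate is at most $\|\bar J\|^2$.

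Let $\vartheta$ be the first time at which one of the following occurs:
$$N(U)\ge\Lambda\sigma^{-2},\qquad|\zeta|\ge z,\qquad|R(Z)|\ge\Lambda,\qquad t=2H .$$
The first condition is met before time $2H$ with probability $O(1/\Lambda)$. This follows from (7), since $V(U_t)-C_0t$ is a supermartingale.

At the grid times, $|\zeta_{kh}|^2-C\sigma^2k$ is a supermartingale. So $|\zeta|$ reaches $z/2$ at a grid time before $2H$ with probability at most $C\sigma^2H/(hz^2)=C\sigma^{0.05}$. Before $\vartheta$ we have $\|\bar J\|\lesssim\sigma^{-1}$. The Gaussian maximal inequality then makes it likely that $|\zeta'|\lesssim\sigma$ on all these intervals. Thus the second condition causes the stop with probability $o(1)$.

*Step 2: an energy estimate.* Let $D_t=Z_t-Z_{t_-}$. Before $\vartheta$, expansion of the cubic polynomial $\nabla L$ gives
$$|\nabla L(Z+\zeta)-\nabla L(Z)-J(Z)^\top J(Z)\zeta|\le C\big(|R(Z)|z+|Z|z^2+z^3\big)\lesssim\sigma^{0.4}.$$
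Both $J(Z)$ and $J(U)$ are within $C(|D|+z)$ of $\bar J$. Therefore $dZ=(-\nabla L(Z)+w)dt+d\mathcal M$, where $\mathcal M$ is a martingale and
$$|w|\lesssim\sigma^{0.4}+\sigma^{-0.3}|D|,\qquad \frac{d\langle\mathcal M\rangle}{dt}\le C\sigma^2(|D|^2+z^2).$$

Put $a=\bar{\mathbb E}\int_0^\vartheta|\nabla L(Z)|^2dt$ and $a'=\bar{\mathbb E}\int_0^\vartheta|D|^2dt$. Both are finite. Cauchy–Schwarz and the Itô isometry on each grid interval give
$$a'\lesssim h^2(a+\sigma^{0.8}H+\sigma^{-0.6}a')+h\sigma^2(a'+z^2H).$$
Since $h^2=\sigma$, we obtain $a'\lesssim\sigma(a+1)$ and $\bar{\mathbb E}\int_0^\vartheta|w|^2dt\lesssim\sigma^{0.4}(a+1)$.

Before $\vartheta$ we have $\|\nabla^2L(Z)\|\lesssim\sigma^{-2}$, so the total expected Itô correction to $L(Z)$ is $\lesssim a'+z^2H$. Itô's formula and (7) yield
$$\bar{\mathbb E}L(Z_\vartheta)+\tfrac12a\le C+o(1)(a+1).$$
Hence $a\le C$ and $\bar{\mathbb E}L(Z_\vartheta)\le C$. The third condition thus causes the stop with probability $O(\Lambda^{-2})$. It is therefore likely that $\vartheta=2H$.

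*Step 3: the residual on the window.* Put $\omega=H^{-1/2}=\sigma^{0.025}$. Average over $u$, and apply Markov's and Doob's inequalities to the preceding bounds and to (7). It is likely that
$$\int_{\mathcal W}\big(|\nabla L(Z)|^2+|w|^2+|D|^2\big)dt\lesssim\omega^2,\qquad \sup_{t\le\vartheta}|\mathcal M_t|\lesssim\omega,\qquad\int_{\mathcal W}|R(U)|\,dt\lesssim1 .$$
Then $Z$ varies by $\lesssim\omega$ on $\mathcal W$. Choose a value $Z^*$ of $Z$ on $\mathcal W$ with $|\nabla L(Z^*)|\lesssim\omega$. Because $f$ is quadratic,
$$\langle\nabla L(Z)-\nabla L(Z^*),Z-Z^*\rangle=|R(Z)-R(Z^*)|^2-\big(R(Z)+R(Z^*)\big)\cdot f(Z-Z^*).$$
Integrating this identity gives $\int_{\mathcal W}|R(Z)-R(Z^*)|\,dt\lesssim\omega$.

Next, $R(Z)-R(U)=\bar J\zeta+(J(Z)-\bar J)\zeta+f(\zeta)$. The last two terms have total integral $\lesssim z$. For the first term, put $\bar K=\bar J\bar J^\top$. Integration by parts gives
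$$\int_{t_-}^t\bar J\zeta_s\,ds=\int_0^{t-t_-}\bar Je^{-s\bar J^\top\bar J}\zeta_{t_-}\,ds+\sigma\int_{t_-}^t\bar Ke^{-(t-s)\bar K}(\beta_s-\beta_{t_-})\,ds .$$
Since $\|\bar Je^{-s\bar J^\top\bar J}\|\le s^{-1/2}$, the first integral is at most $2z\sqrt h$. Diagonalizing $\bar K$ bounds the second by $C\sigma\sup_s|\beta_s-\beta_{t_-}|$. It is likely that this is $\lesssim\sigma\sqrt h$ on every grid interval before $2H$.

The window meets $\lesssim1/h$ grid intervals, and $z/\sqrt h=\sigma^{0.45}$. Consequently
$$\rho_t=\int_u^t\big(R(U_s)-R(Z^*)\big)ds\qquad\text{satisfies}\qquad\sup_{\mathcal W}|\rho_t|\lesssim\omega .$$

*Step 4: the propagator.* Let $G^0$ be the driftless flow started at time $u$. It is likely that $\|G^0_t-I\|\lesssim\sigma$ on $\mathcal W$. The process $Y_t=(G^0_t)^{-1}G_{u,t}$ solves the ordinary differential equation $\dot Y=(G^0)^{-1}S(R(U))G^0Y$. Hence $\widetilde Y=(I-S(\rho))Y$ solves
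$$\frac{d\widetilde Y}{dt}=(\bar S+\Upsilon)\widetilde Y,\qquad\|\Upsilon\|\lesssim\omega(1+|R(U)|).$$
In particular $\int_{\mathcal W}\|\Upsilon\|\,dt=o(1)$. By Duhamel's formula, the propagator of this equation from $s$ to $t$ differs from $e^{(t-s)\bar S}$ by at most $e^{\lambda(t-s)}(e^{\int\|\Upsilon\|}-1)$. The two changes of variables multiply it on each side by $I+o(1)$. ∎

**Lemma A.9 (No Collapse).** *For $1\le j\le r$, put $\Theta_j=\Lambda^{4j+2}$. Under $\bar{\mathbb P}$, it is likely that $s_j(U_0)\ge e^{-3\Theta_j}$.*

*Proof.* We use induction on $j$, with $T=\Lambda^{4j}$. Let $\bar U$ be the truncation of $U_0$ at rank $j-1$, and let $\mathcal E$ be its column space. Let $x$ be the $j$-th left singular vector of $U_0$. Each of the following is likely.

1. If $j>1$, then $s_{j-1}(U_t)\ge e^{-3\Theta_{j-1}}$ for $t=0$ and $t=T$. This follows from the induction hypothesis and a time shift.
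2. $|U_0|,|U_{2T}|\le\sigma^{-2}$, by (7).
3. $\sup_{t\le T}\ell(G_t)<\Lambda T$. Indeed, (4) and (7) give $\bar{\mathbb E}\sup_{t\le T}\ell(G_t)^2\le CT^2$.
4. The conclusion of Lemma A.8 holds.
5. If $s_j(U_0)\le e^{-\Theta_j}$, then $|\widehat G_Tx|\ge e^{-\Lambda^2}\|\widehat G_T\|$.

To justify item 5, condition on $U_0$ with $|U_0|\le\sigma^{-2}$ and $s_j(U_0)\le e^{-\Theta_j}$. Under $\mathbb P_{\bar U}$, Lemma A.5 and Markov's inequality bound the failure probability by $C/\Lambda$. On the event in item 3, Lemma A.3(ii) transfers this bound to $\mathbb P_{U_0}$, with error $C\sigma^{-1}\sqrt Te^{\Lambda T-2\Theta_j}=o(1)$.

Let $\mathcal G$ be the intersection of the five events. We claim that on $\mathcal G$,
$$s_j(U_0)\le e^{-\Theta_j}\quad\Longrightarrow\quad s_j(U_T)\ge e^{cT}s_j(U_0). \tag{8}$$

First, $s_r(Z^*)=o(1)$. Truncating $Z^*$ at rank $r-1$ changes $f$ by $O(s_r(Z^*)^2)$, so $L(Z^*)\ge L_{r-1}-o(1)$. We have $L_{r-1}>0$, and the $X_e$ are linearly independent. Therefore $\lambda\ge c$. The spectrum of $\bar S$ is symmetric about zero, so there is a unit vector $v$ with $\bar Sv=\lambda v$. By item 4,
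$$G_Tv=e^{\lambda T}(v+o(1)),\qquad v^\top G_{T,2T}=e^{\lambda T}(v^\top+o(1)).$$

Next we show that $v$ is almost orthogonal to $G_T\mathcal E$. There is nothing to prove if $j=1$. Otherwise, items 1 and 3 give $s_{j-1}(G_T\bar U)\ge\frac12e^{-3\Theta_{j-1}}$. Every unit vector $v'\in G_T\mathcal E$ can thus be written as $G_T\bar Ua=U_Ta$, with $a$ in the row space of $\bar U$ and $|a|\le2e^{3\Theta_{j-1}}$. Since $\Theta_{j-1}=o(T)$, item 2 gives
$$|G_{T,2T}v'|=|U_{2T}a|=o(e^{\lambda T}).$$
Hence $\langle v,v'\rangle=o(1)$, and
$$\|\widehat G_T\|\ge\operatorname{dist}(G_Tv,G_T\mathcal E)\ge\tfrac12e^{\lambda T}.$$
By items 1 and 3, Lemma A.3(i) applies. With item 5, it gives $s_j(U_T)\ge\frac14e^{\lambda T-\Lambda^2}s_j(U_0)$. This proves (8).

Now put $\psi(U)=\min(\log s_j(U)+2\Theta_j,\,0)$. On $\mathcal G$, the increment $\psi(U_T)-\psi(U_0)$ is nonnegative. If $s_j(U_0)\le e^{-\Theta_j}$, this follows from (8). Otherwise both values are zero, by item 3. If in addition $s_j(U_0)<e^{-3\Theta_j}$, the increment is at least $cT$. Off $\mathcal G$ it is at least $-\ell(G_T)$, whose contribution is $o(T)$ by Cauchy–Schwarz. Thus
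$$\bar{\mathbb E}[\psi(U_T)-\psi(U_0)]\ge cT\,\bar{\mathbb P}\big(s_j(U_0)<e^{-3\Theta_j}\big)-o(T).$$

In terms of the unshifted process, the left side equals
$$\frac1{t_*}\Big(\int_{t_*}^{t_*+T}-\int_0^T\Big)\mathbb E\psi(U_t)\,dt\le\frac T{t_*}\sup_{t\le T}\mathbb E|\psi(U_t)|,$$
because $\psi\le0$. We have $|\psi(U_t)|\le\log^+(1/s_r(U_0))+\ell(G_t)$. By (2), (4) and the definition of $t_*$, the last expression is at most $C\sigma T^2=o(T)$. This completes the induction. ∎

*Proof of Theorem 3.* By Lemma A.9 and (7), for $\sigma\le\sigma_0$ the compact set
$$\{U:|U|\le\sigma^{-2},\ s_r(U)\ge e^{-3\Theta_r}\}$$
has $\bar{\mathbb P}$-probability at least $\frac12$. The tolerance entered the argument only through $r$ and the fact that $L_{r-1}>0$. There are finitely many values of $r$, so $\sigma_0$ can be chosen independently of $\varepsilon$.

Proposition 2 now gives $q>0$ such that $\mathbb P_U(\tau\le t_*(U)+1)\ge q$ for every $U$ of rank at least $r$. Define $t_0=0$ and $t_{i+1}=t_i+t_*(U_{t_i})+1$. The rank is preserved, so $\mathbb P(\tau>t_i)\le(1-q)^i$. Hence $\tau<\infty$ almost surely.

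By (2) and (4), $\mathbb E[t_*(U_{t_{i+1}})\mid U_{t_i}]\le C_\sigma t_*(U_{t_i})$. Therefore $\mathbb Et_i\le C_\sigma^it_*(U_0)$. Since $t_*(\alpha U^\circ)=O(\log(1/\alpha))$, Markov's inequality shows that $\tau/\log(1/\alpha)$ is bounded in probability. ∎

### A.6 Minimum Rank and Recovery

*Proof of Theorem 4.* Theorem 3 gives $\tau<\infty$. If $\bar U$ is the truncation of $U$ at rank $r$, then $W(\bar U)$ has rank at most $r$, and
$$|W(U)-W(\bar U)|=|W(U-\bar U)|\le\tfrac d2s_{r+1}(U)^2 .$$
The probability bound follows from Theorem 2 and Markov's inequality, after decreasing $\gamma$.

If $\varepsilon\ne L_{r-1}$, then $L(W_\tau)\le\varepsilon<L_{r-1}$. The distance from $W_\tau$ to the matrices of rank at most $r-1$ is then at least $(\sqrt{2L_{r-1}}-\sqrt{2\varepsilon})/\|\pi\|$. This bounds $s_r(W_\tau)$ from below. ∎

*Proof of Corollary 1.* For a nonempty semialgebraic set $\mathcal S$, we have $\dim(\overline{\mathcal S}\setminus\mathcal S)<\dim\mathcal S$ (Bochnak et al., 1998, Section 2.8). Let $\mathcal Y_j=\pi(\{W:\operatorname{rank}W\le j\})$. The polynomial map $(A^*,B^*)\mapsto y$ has differential of rank $\dim\mathcal Y_k$ almost everywhere. By the constant rank theorem, the preimage of any semialgebraic set of smaller dimension is null.

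(i) Almost everywhere, $y$ avoids $\overline{\mathcal Y_j}\setminus\mathcal Y_j$ for every $j\le k$. For these $j$, we then have $L_j=0$ if and only if $y\in\mathcal Y_j$.

(ii) Let $D=k(n-k)$ be the dimension of the set of matrices of rank at most $k$. If $\dim\mathcal Y_k<D$, the constant rank theorem shows that almost no $M$ is a unique solution. So assume that $\dim\mathcal Y_k=D$.

Consider the limits of $\pi(W)$ along sequences with $\operatorname{rank}W\le k$ and $|W|\to\infty$. They lie in a projection of $\overline{\mathcal S}\setminus\mathcal S$, where
$$\mathcal S=\{(W/(1+|W|),\ \pi(W)):\operatorname{rank}W\le k\}.$$
That projection has dimension less than $D$, so almost everywhere $y$ is not such a limit. Together with uniqueness, this shows that the sets $\{W:\operatorname{rank}W\le k,\ L(W)\le2\varepsilon\}$ shrink to $\{M\}$ as $\varepsilon\to0$.

By (i), $r_\varepsilon=k$ for small $\varepsilon$. By Theorem 4, the distance from $W_\tau$ to this set tends to zero in probability as $\alpha\to0$. ∎
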